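# No Choice of Nonnegative Stepsizes Makes the CQ Algorithm Optimal for Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive stepsizes free the algorithms for split problems from the operator norm, and in experiments they also make them faster. We prove that this speed-up has a limit. There are a constant $\varepsilon>0$ and a single consistent split feasibility problem in a separable Hilbert space, with a fixed starting point, on which the CQ algorithm has residual at least a constant times $n^{-1+\varepsilon}$ after $n$ steps, for every $n$ and every sequence of nonnegative stepsizes. The optimal order $n^{-1}$ is attained by inertial methods, and by stepsizes alone when the sets are affine. Since our problem is fixed before the stepsizes, the bound covers all adaptive, randomized and linesearch rules that return nonnegative stepsizes. We also prove a version under an error bound, a polyhedral finite-dimensional version for each prescribed number of steps, and the corresponding statement for the projected gradient method. The constant $\varepsilon$ is extremely small, and the proof uses the projection onto the first set.

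*Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 90C25, 90C60

*Keywords.* Split feasibility problems, CQ algorithm, self-adaptive stepsizes, lower bounds, Hilbert spaces

## 1. Introduction

The *split feasibility problem* (SFP) goes back to Censor and Elfving [6]. Its data are real Hilbert spaces $\mathcal H_1,\mathcal H_2$, a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, and closed convex sets $C\subset\mathcal H_1$, $Q\subset\mathcal H_2$. One looks for a point of
$$\Gamma:=\{x\in C: Ax\in Q\},$$
which we assume to be nonempty. The basic method is the CQ algorithm of Byrne [5]. Given $x_0\in C$, it computes
$$x_n=P_C\big(x_{n-1}-\gamma_nA^*(I-P_Q)Ax_{n-1}\big),\qquad n\ge1. \tag{1}$$
All iterates lie in $C$, so their quality is measured by the residual $d(Ax_n,Q)$. Censor and Segal [7] replaced the two projections by more general operators, which gave the split common fixed point problem.

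Byrne's stepsize is a constant in $(0,2/\|A\|^2)$. To avoid computing $\|A\|$, López et al. [10] used
$$\gamma_n=\lambda_n\frac{\|(I-P_Q)Ax_{n-1}\|^2}{\|A^*(I-P_Q)Ax_{n-1}\|^2},\qquad \lambda_n\in(0,2). \tag{2}$$
Jailoka and Suantai [9] combined this rule with a viscosity term and proved strong convergence for several classes of operators. Their numerical example shows a second benefit: the adaptive rule stopped after 24 iterations, against 102 for the stepsize $1/\|A\|^2$. One would like to know how much speed can be gained in this way.

There is a natural target. Put $R:=d(x_0,\Gamma)$. With Nesterov's inertial term [13], in the projected form of Beck and Teboulle [3], the residual after $n$ steps is at most
$$\frac{2\|A\|R}{n+1}. \tag{3}$$
For methods that access $A$ through products with $A$ and $A^*$, this order is optimal even for linear equations [12]. If $C$ and $Q$ are affine, then (1) attains the same order without inertia, by Chebyshev stepsizes [15] (see Example 6.1).

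**Question:** Is there a rule for choosing $\gamma_n\ge0$ with which (1) has residual $O(1/n)$ on every consistent SFP?

Recent work gives reasons to take this possibility seriously. The silver stepsizes of Altschuler and Parrilo [1], extended to projected iterations by Bok and Altschuler [4], improve the residual of (1) from $O(n^{-1/2})$ to $O(n^{-0.635})$ for $n=2^m-1$. For unconstrained gradient descent, the silver exponent has been surpassed by adaptive and randomized rules [16, 17], and acceleration by stepsizes is possible without knowing the smoothness constant [18].

In the other direction, Ma and Chen [11] proved that predetermined nonnegative stepsizes cannot give unconstrained gradient descent the optimal rate. Tsai et al. [14] proved lower bounds for predetermined schedules that must work at all times. Both papers leave adaptive stepsizes open. For the particular rule of Polyak, of which (2) is an instance, lower bounds appear in [8].

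We answer the Question in the negative. We construct one problem on which *every* sequence of nonnegative stepsizes misses the optimal order by a power of $n$. It is then irrelevant how the stepsizes are computed or what is known about the problem. To our knowledge, no such bound was available for (1) or for the projected gradient method.

Section 2 contains the elementary tools. The main result is Theorem 3.5. Section 4 treats problems with an error bound and problems in finite dimensions. Section 5 gives the consequences for self-adaptive methods and for constrained minimization. Section 6 contains two examples that explain the difference between affine and convex sets.

## 2. Preliminaries

We use the following notation:

- $P_D$ is the metric projection onto a closed convex set $D$, and $d(x,D)=\|x-P_Dx\|$;
- $e_0,e_1,\dots$ is the standard basis of $\ell_2$, and $\ell_2^+$ is the cone of nonnegative sequences;
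- $t_+=\max\{t,0\}$, and $\log0=-\infty$.

By Schur's test, a matrix with $|m_{jl}|\le\mu c^{|j-l|}$, where $0<c<1$, defines an operator on $\ell_2$ of norm at most $2\mu/(1-c)$.

The projection onto a closed convex cone is positively homogeneous. The next lemma is immediate from the variational characterization of projections.

**Lemma 2.1.** *Let $D$ be a closed convex cone and $p\in D$. If $\langle x-p,p\rangle=0$ and $\langle x-p,y\rangle\le0$ for all $y\in D$, then $P_Dx=p$.*

The following estimate rests on a half-line form of the classical fact that the arcsine distribution has constant logarithmic potential. See [2] for the role of that fact in the choice of stepsizes.

**Lemma 2.2.** *For every $q>0$ there are $a\in(\frac12,\frac23]$ and $K_1>0$ such that, for all $k\ge1$ and $\gamma\ge0$,*
$$2\int_1^k s^{a-1}\log|1-\gamma/s|\,ds\ \ge\ -q\min\{\gamma,k\}^a-K_1 .$$

*Proof.* The function $J(a):=\int_0^\infty s^{a-1}\log|1-1/s|\,ds$ is continuous on $(0,1)$. Moreover,
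$$J(\tfrac12)=2\int_0^\infty\log|1-y^{-2}|\,dy=0,$$
because the primitive $(y-1)\log|y-1|+(y+1)\log(y+1)-2y\log y$ tends to $0$ at both ends. Choose $a\in(\frac12,\frac23]$ with $|J(a)|\le q/8$.

If $\gamma>2k$, the integrand in the statement is nonnegative. Suppose that $\gamma\le2k$, and put $h=\min\{\gamma,k\}$, so that $\gamma\le2h$. The integral over $(0,\infty)$ equals $\gamma^aJ(a)\ge-qh^a/4$. The integral over $(k,\infty)$ is nonpositive. On $(0,1)$ we have $|1-\gamma/s|\le(1+\gamma)/s$, so the integral there is at most $2\log(1+2h)+4$. The claim follows with
$$K_1:=\sup_{h\ge0}\big(4\log(1+2h)+8-qh^a/2\big)<\infty. \qquad\square$$

## 3. A Split Feasibility Problem That Is Hard for All Stepsizes

For a linear equation, a step of length $\gamma$ multiplies a spectral component of the error by $1-\gamma/s$, where $1/s$ is the corresponding point of the spectrum of $A^*A$. We imitate such a component by a chain of rays. Each time the linear component would change sign, the iterate moves to the next ray. A few rays, selected at random, have a larger curvature than the others. We then show that every stepsize sequence loses more on these rays than it gains from the imperfection of the imitation.

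### 3.1. A Chain of Rays

Fix $c\in[2^{-1/2},1)$ and $\Lambda_1,\Lambda_2>1$. Given a sequence $\omega=(\omega_j)_{j\ge0}$ with values in $\{1,\Lambda_1,\Lambda_2\}$, call an index $j$ *stiff* if $\omega_j>1$. We call $\omega$ a *pattern* if all stiff indices are at least $2$ and any two of them differ by at least $3$. For a pattern $\omega$, put
$$c_j:=\begin{cases}1/\sqrt2,& j+2\text{ stiff},\\ 1/2,& j+1\text{ stiff},\\ c/\sqrt{\omega_j},&\text{otherwise}.\end{cases} \tag{4}$$
In every case $c_j\le c/\sqrt{\omega_j}$.

**Lemma 3.1.** *There are constants $L,\sigma>0$ and a closed convex cone $Q_0\subset\ell_2$, depending only on $c,\Lambda_1,\Lambda_2$, with the following property. For each pattern $\omega$ there are a linear operator $B=B_\omega$ on $\ell_2$, a closed convex cone $C_\omega$, and unit vectors $r_j\in C_\omega$ with $r_0=e_0$, such that:*

(i) *$\|B\|\le L$, and $d(Bx,Q_0)\ge\sigma\|x\|$ for all $x\in C_\omega$;*

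(ii) *if $x=\xi r_j$ with $\xi\ge0$, and $u\ge0$, then*
$$P_{C_\omega}\big(x-uB^*(I-P_{Q_0})Bx\big)=\begin{cases}(1-\omega_ju)\,\xi r_j,&\omega_ju\le1,\\ c_j(\omega_ju-1)\,\xi r_{j+1},&\omega_ju>1.\end{cases}$$

*Proof.* Define $r_0=e_0$ and
$$r_{j+1}:=\begin{cases}(e_{j+1}-e_j)/\sqrt2,& j+1\text{ stiff},\\ -c_jr_j+\sqrt{1-c_j^2}\;e_{j+1},&\text{otherwise}.\end{cases}$$
Then $r_j$ is a unit vector in the span of $e_0,\dots,e_j$. Write $G_{jl}=\langle r_j,r_l\rangle$.

If $j+1$ is stiff, then $r_j=(e_j-r_{j-1})/\sqrt2$. Hence $G_{j,j+1}=-\frac12$, and $G_{l,j+1}=0$ for $l<j$. If $j+1$ is not stiff, then $G_{l,j+1}=-c_jG_{lj}$ for $l\le j$. Consequently,
$$G_{j,j+1}=-c_j,\qquad |G_{lj}|\le c_l\cdots c_{j-1}\quad(l<j),\qquad G_{lj}\le0\quad(l<j,\ j\text{ stiff}). \tag{5}$$

Let $Ue_j=r_j$. By (5) and Schur's test, $\|U\|^2\le2/(1-c)$. For $j\ge1$, the recursion gives
$$e_j=\begin{cases}\sqrt2\,r_j+\sqrt2\,r_{j-1}+r_{j-2},& j\text{ stiff},\\ (1-c_{j-1}^2)^{-1/2}(r_j+c_{j-1}r_{j-1}),&\text{otherwise}.\end{cases}$$
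So the triangular operator $U$ has an inverse with three nonzero diagonals, and $\|U^{-1}\|\le3(1-c^2)^{-1/2}$.

Next let $v_0=e_0$ and $v_{j+1}=cv_j+\sqrt{1-c^2}\,e_{j+1}$, so that $\langle v_j,v_l\rangle=c^{|j-l|}$. The operator defined by $Ve_j=v_j$ is bounded and boundedly invertible for the same reasons. Define a matrix $M$ by
$$M_{jj}=\sqrt{\omega_j},\qquad M_{j,j+1}=-c_j\sqrt{\omega_j},\qquad M_{jl}=c^{|j-l|}\quad(l\ne j,j+1),$$
and put
$$C_\omega:=U\ell_2^+,\qquad Q_0:=\{y:\langle v_j,y\rangle\le0\text{ for all }j\},\qquad B:=(V^*)^{-1}MU^{-1}.$$
Thus $\langle v_j,Br_l\rangle=M_{jl}$, and $\|B\|$ is bounded independently of $\omega$.

Let $x=U\zeta$ with $\zeta\in\ell_2^+$, and let $y\in Q_0$. Then
$$\langle V\zeta,Bx-y\rangle\ge\langle\zeta,M\zeta\rangle\ge\sum_j\zeta_j^2-c\sum_j\zeta_j\zeta_{j+1}\ge(1-c)\|\zeta\|^2 .$$
Since $\|U\|\|V\|\le2/(1-c)$, this proves (i) with $\sigma=(1-c)^2/2$.

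For (ii), we may take $\xi=1$. We have
$$\langle v_l,\,Br_j-\sqrt{\omega_j}\,v_j\rangle=M_{lj}-\sqrt{\omega_j}\,c^{|j-l|}\le0$$
for all $l$, with equality for $l=j$. Lemma 2.1 gives $(I-P_{Q_0})Br_j=\sqrt{\omega_j}\,v_j$. Therefore
$$B^*(I-P_{Q_0})Br_j=\omega_jz,\qquad\text{where}\quad \langle z,r_l\rangle=M_{jl}/\sqrt{\omega_j}.$$
We claim that, for all $l$,
$$\langle r_j-z,r_l\rangle\le0,\quad\text{with equality for }l=j,\ j+1, \tag{6}$$
$$\langle z+c_jr_{j+1},r_l\rangle\ge0,\quad\text{with equality for }l=j+1. \tag{7}$$

The cases $l=j,j+1$ follow by substitution. For the other indices, $\langle z,r_l\rangle=c^{|j-l|}/\sqrt{\omega_j}$. If $l\ge j+2$, then (6) follows from $|G_{jl}|\le c_jc^{l-j-1}$. If $l<j$, it follows from $|G_{lj}|\le c^{j-l}$ when $\omega_j=1$, and from $G_{lj}\le0$ when $j$ is stiff. Finally, (7) follows from
$$c_j|G_{j+1,l}|\le c^{1+|j+1-l|}/\sqrt{\omega_j}\le c^{|j-l|}/\sqrt{\omega_j}.$$

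Put $t=\omega_ju$. The point to be projected is $r_j-tz$. For $t\le1$ we write it as
$$(1-t)r_j+t(r_j-z).$$
For $t>1$ we write it as
$$c_j(t-1)r_{j+1}+\big[(r_j-z)-(t-1)(z+c_jr_{j+1})\big].$$
By (6), (7) and Lemma 2.1, the first summand is the projection in both cases. $\square$

### 3.2. Averaging over Patterns

Fix $K\ge4$, and put $q=1/K$ and $c=\sqrt{1-q}$. We choose a random pattern as follows. First choose $\iota\in\{0,1,2\}$ uniformly. Then, independently for each $j\ge2$ with $j\equiv\iota\pmod3$, let $\omega_j$ be $\Lambda_1$, $\Lambda_2$ or $1$ with probabilities $q$, $q$ and $1-2q$. All other entries equal $1$. Denote the law of $\omega$ by $\mathbb P$.

Let $\gamma_1,\dots,\gamma_n\ge0$ and $s>0$. Let $x_n(s,\omega)$ be the result of (1) for the operator $s^{-1/2}B_\omega$, the sets $C_\omega$ and $Q_0$, and the starting point $e_0$. Step $i$ is described by Lemma 3.1(ii) with $u=\gamma_i/s$. Put
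$$\Phi_n(s):=\int\|x_n(s,\omega)\|^2\,d\mathbb P(\omega).$$

Call step $i$ *long at $s$* if $\gamma_i>s$. For such $i$, let $E(i,s)$ be the set of indices strictly between $i$ and the preceding long step. If no long step precedes $i$, let $E(i,s)$ consist of all indices before $i$. Define
$$g_i(s,\Lambda):=\frac1{8\Lambda}\left(\frac{\Lambda\gamma_i-s}{\gamma_i-s}\right)^2\prod_{l\in E(i,s)}\Big(1-\frac{\Lambda\gamma_l}s\Big)_+^2$$
and
$$g_i(s):=\min\{g_i(s,\Lambda_1)+g_i(s,\Lambda_2),\,K\}.$$

**Lemma 3.2.** *If $m(s)$ is the number of steps that are long at $s$, then*
$$\log\Phi_n(s)\ \ge\ 2\sum_{i=1}^n\log|1-\gamma_i/s|-3q\,m(s)+\frac q6\sum_{i:\gamma_i>s}g_i(s)-2 .$$

*Proof.* Write $m=m(s)$, and let $i_0<\dots<i_{m-1}$ be the long steps. We claim that every pattern with $\omega_m=\omega_{m+1}=1$ satisfies
$$\|x_n(s,\omega)\|^2\ \ge\ c^{2m}\prod_{i=1}^n(1-\gamma_i/s)^2\prod_{j<m,\ j\text{ stiff}}g_{i_j}(s,\omega_j). \tag{8}$$

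We may assume that the right side is positive. Then $\omega_j\gamma_l/s<1$ for all $j<m$ and $l\in E(i_j,s)$. By Lemma 3.1(ii), the iterate stays on the ray of $r_j$ during the steps in $E(i_j,s)$ and moves to the next ray at step $i_j$. After the last long step it stays on the ray of $r_m$. Thus
$$\|x_n(s,\omega)\|^2=\prod_{j<m}c_j^2\ \prod_{i=1}^n(1-\omega_{j(i)}\gamma_i/s)^2,$$
where $j(i)$ is the index of the ray on which step $i$ starts.

A stiff index $j<m$ alters the three coefficients $c_{j-2},c_{j-1},c_j$. The product of their squares is $c^2/(8\omega_j)\ge c^6/(8\omega_j)$. These triples are disjoint, and all other coefficients with index below $m$ equal $c$. Since $(1-\gamma_l/s)^2\le1$ for the steps that are not long, (8) follows.

Conditionally on $\iota$, the event $\omega_m=\omega_{m+1}=1$ has probability at least $1-2q$ and is independent of the earlier entries. Also $1-2q+qg\ge(1-2q)(1+qg)$ for $g\ge0$. Hence the conditional mean of $\|x_n(s,\omega)\|^2$ is at least
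$$(1-2q)(1-q)^m\prod_{i=1}^n(1-\gamma_i/s)^2\prod_{\substack{2\le j<m\\ j\equiv\iota\ (\mathrm{mod}\ 3)}}(1-2q)\big(1+qg_{i_j}(s)\big).$$
The number $\Phi_n(s)$ is at least the geometric mean of these three bounds. Now use
$$\log(1-q)\ge-2q,\qquad \log(1-2q)\ge-3q,\qquad \log(1+qg)\ge qg/2\quad(0\le g\le K).$$
The missing terms $j=0,1$ contribute at most $1/3$ to $\frac q6\sum g_i(s)$. This amount and the loss $3q$ from the first factor are covered by the constant $2$. $\square$

In Lemma 3.2, the loss $3q\,m(s)$ and the gain $\frac q6\sum g_i(s)$ are both proportional to $q$. The next lemma shows that, after integration in $s$, the gain is the larger one up to a boundary term. It holds for stepsizes of any size and in any order.

**Lemma 3.3.** *There are absolute constants $\Lambda_1,\Lambda_2>1$ and $K\ge4$ such that the following holds. Let $a\in[\frac12,\frac23]$, $k\ge1$ and $\gamma_1,\dots,\gamma_n\ge0$. Put $h_i=\min\{\gamma_i,k\}$ and $W=\sum_ih_i^a$. Then*
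$$\mathcal G:=\int_0^ks^{a-1}\sum_{i:\gamma_i>s}g_i(s)\,ds\ \ge\ 42\,(W-8k^a).$$

*Proof.* Set
$$\eta=2^{-18},\quad \delta=\Big(\frac\eta{20}\Big)^3,\quad \theta=\frac\delta{40},\quad \beta=\frac{\theta^2e^{-8/\theta^2}}{256},\quad w=\frac{\beta\delta}{2688},$$
$$\Lambda_1=2^{15},\qquad \Lambda_2=1+\frac\theta4,\qquad K=\max\Big\{2^{10},\frac\beta{w^2}\Big\}.$$
The *weight* of a set $J$ of indices is $\operatorname{wt}(J)=\sum_{i\in J}h_i^a$. We classify the indices with $h_i>0$.

Call $i$ *initial* if $h_l<h_i/2$ for all $l<i$. Along the initial indices, $h_i$ more than doubles each time. Their weight is therefore at most $k^a/(1-2^{-1/2})\le4k^a$.

For any other $i$, let $i^-$ be the last index before $i$ with $h_{i^-}\ge h_i/2$, and let $E_i=\{l:i^-<l<i\}$. For $l\in E_i$ we have $\gamma_l=h_l<h_i/2$. If $l\in E_i\cap E_{i'}$ and $i<i'$, then $i\in E_{i'}$. Hence:
$$\text{for fixed } l,\ h_i \text{ more than doubles along the indices } i \text{ with } l\in E_i. \tag{9}$$

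For $0<t\le1$, let $S_i(t)$ be the sum of those $h_l$, $l\in E_i$, that satisfy $h_l\le th_i$. Changing the order of summation and using (9), we get
$$\sum_ih_i^{a-1}S_i(t)\le\sum_{l:h_l>0}\frac{h_l\,(h_l/t)^{a-1}}{1-2^{a-1}}\le5t^{1/3}W.$$
So the indices with $S_i(1)>20h_i$ have weight at most $W/4$. The same is true of the indices with $S_i(\delta)>\eta h_i$.

Discard these two groups and the initial indices. Among the remaining indices, let $J_1$ consist of those $i$ for which $h_l\le\delta h_i$ for all $l\in E_i$, and let $J_2$ be the rest. Then
$$\operatorname{wt}(J_1)+\operatorname{wt}(J_2)\ge\tfrac12(W-8k^a).$$
It suffices to prove that $\mathcal G\ge168\operatorname{wt}(J_1)$ and $\mathcal G\ge168\operatorname{wt}(J_2)$.

*Case 1: $i\in J_1$.* Here $S_i(1)\le\eta h_i$. Let $h_i/4\le s<h_i/2$. The steps $i^-$ and $i$ are long at $s$, and no step between them is. Thus $E(i,s)=E_i$, and
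$$\sum_{l\in E_i}\Lambda_1\gamma_l/s\le4\eta\Lambda_1=\tfrac12.$$
The product in $g_i(s,\Lambda_1)$ is therefore at least $1/4$. Since $(\Lambda_1\gamma_i-s)/(\gamma_i-s)\ge\Lambda_1$, we get $g_i(s)\ge\Lambda_1/32=2^{10}$. The integral of $s^{a-1}$ over this interval is at least $h_i^a/4$. Summing over $J_1$ gives $\mathcal G\ge256\operatorname{wt}(J_1)$.

*Case 2: $i\in J_2$.* For $l\in E_i$, put $T_l=\sum_{i^-<l'\le l}h_{l'}$, so that $T_l\le20h_i$. Choose $p=p(i)\in E_i$ that maximizes $h_l-\theta T_l$. Some $l\in E_i$ has $h_l>\delta h_i$, so
$$h_p>\delta h_i-20\theta h_i=\delta h_i/2,\qquad T_p\le h_p/\theta. \tag{10}$$
For $i^-<l<p$, maximality gives
$$h_l\le h_p-\theta(T_p-T_l)\le(1-\theta)h_p .$$

Let $h_p/(1+w)\le s<h_p$. Since $w\le\theta/4$, the numbers $y_l=\Lambda_2\gamma_l/s$, $i^-<l<p$, satisfy
$$y_l\le(1-\theta)(1+\theta/4)^2\le1-\theta/2,\qquad \sum_l y_l\le2/\theta .$$
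In particular, none of these steps is long at $s$. The steps $i^-$ and $p$ are long, because $h_{i^-}\ge h_i/2>h_p>s$. So $E(p,s)=\{l:i^-<l<p\}$.

From $1-y\ge e^{-y/(1-y)}$ we obtain $\prod_l(1-y_l)^2\ge e^{-8/\theta^2}$. Moreover, $(\Lambda_2\gamma_p-s)/(\gamma_p-s)\ge\theta/(4w)$. It follows that $g_p(s)\ge\beta/w^2$. The integral of $s^{a-1}$ over the present interval is at least $wh_p^a/2$. Hence the index $p$ contributes at least $\beta h_p^a/(2w)$ to $\mathcal G$.

By (9) and (10), the indices $i\in J_2$ that select the same $p$ have total weight at most $4(2h_p/\delta)^a\le8h_p^a/\delta$. Summing over the distinct selected indices gives
$$\mathcal G\ge\frac{\beta\delta}{16w}\operatorname{wt}(J_2)=168\operatorname{wt}(J_2). \qquad\square$$

From now on, $\Lambda_1,\Lambda_2,K$ are the constants of Lemma 3.3. They determine $q$, $c$, $L$ and $\sigma$. Lemma 2.2 then determines $a>\frac12$ and $K_1$. Put
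$$\tau:=a-\tfrac12,\qquad \varepsilon:=\frac\tau{1+2\tau}>0. \tag{11}$$
For $k^a\ge2$, let $\mu_k$ be the probability measure $Z_k^{-1}s^{a-1}ds$ on $[1,k]$. Here $Z_k=(k^a-1)/a\ge k^a/2$.

**Proposition 3.4.** *There is an absolute constant $K_2$ such that, for all $k$ with $k^a\ge2$, all $n$, and all $\gamma_1,\dots,\gamma_n\ge0$,*
$$\int\Phi_n\,d\mu_k\ \ge\ \exp\big(-K_2(1+nk^{-a})\big).$$

*Proof.* We have $\int_1^ks^{a-1}m(s)\,ds\le2W$. The part of $\mathcal G$ that comes from $0<s<1$ is at most $2Kn$. Lemmas 2.2, 3.2 and 3.3 therefore give
$$\begin{aligned}\int_1^ks^{a-1}\log\Phi_n(s)\,ds&\ge-qW-K_1n-6qW+\frac q6\big(42(W-8k^a)-2Kn\big)-4k^a\\ &\ge-(K_1+1)n-18k^a .\end{aligned}$$
Divide by $Z_k$ and apply Jensen's inequality. $\square$

### 3.3. The Main Result

We now place all the chains in one deterministic problem. Let $\nu$ be a Borel probability measure on $[1,\infty)$. The problem $\mathcal P(\nu)$ is posed in the separable Hilbert space $\mathcal H_1=\mathcal H_2=L^2(\nu\otimes\mathbb P;\ell_2)$, with
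$$(Ax)(s,\omega)=s^{-1/2}B_\omega x(s,\omega),\qquad x_0(s,\omega)=e_0,$$
$$C=\{x:x(s,\omega)\in C_\omega\ \text{a.e.}\},\qquad Q=\{y:y(s,\omega)\in Q_0\ \text{a.e.}\}.$$

Each entry of $U$, $U^{-1}$ and $M$ depends on finitely many entries of $\omega$, so all these fields are measurable. The sets $C$ and $Q$ are closed convex cones, $\|A\|\le L$, and $x_0$ is a unit vector in $C$. By Lemma 3.1(i),
$$d(Ax,Q)^2\ge\sigma^2\int s^{-1}\|x(s,\omega)\|^2\,d(\nu\otimes\mathbb P)\qquad(x\in C). \tag{12}$$
In particular, $\Gamma=\{0\}$.

The $n$th iterate of (1) for $\mathcal P(\nu)$ is the function $x_n(s,\omega)$ of Section 3.2. Indeed, by induction the pointwise projections in Lemma 3.1 are bounded measurable functions of $(s,\omega)$, and the conditions of Lemma 2.1 can be integrated.

Finally, $Q$ is a cone. Replacing $A$ by $A/\|A\|$ therefore only rescales the stepsizes and divides the residual by $\|A\|\le L$. So we may normalize $\|A\|=1$ at the cost of an absolute constant.

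**Theorem 3.5.** *Let $\varepsilon>0$ be the absolute constant in (11). There are $b>0$, a separable Hilbert space, a linear operator $A$ on it with $\|A\|=1$, closed convex cones $C,Q$ with $\Gamma=\{0\}$, and a unit vector $x_0\in C$, with the following property. For every $n\ge1$ and all $\gamma_1,\dots,\gamma_n\ge0$, the iterates (1) satisfy*
$$d(Ax_n,Q)\ \ge\ b\,n^{-1+\varepsilon}.$$

*Proof.* Take $\mathcal P(\nu)$ with $d\nu=\tau s^{-1-\tau}ds$. This problem depends neither on $n$ nor on the stepsizes. Given $n$, choose $k$ with $k^a=2n$. By (12) and Proposition 3.4,
$$\begin{aligned}d(Ax_n,Q)^2&\ge\sigma^2\tau\int_1^ks^{-2-\tau}\Phi_n(s)\,ds\\ &\ge\sigma^2\tau\,k^{-1-\tau-a}Z_k\int\Phi_n\,d\mu_k\ \ge\ \tfrac12\sigma^2\tau e^{-2K_2}\,k^{-1-\tau}.\end{aligned}$$
Since $(1+\tau)/(2a)=1-\varepsilon$, we have $k^{-(1+\tau)/2}=(2n)^{-1+\varepsilon}$. Normalizing $A$ completes the proof. $\square$

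**Remark 3.6.** The theorem places no upper bound on the stepsizes and does not require the residuals to decrease. The stepsizes may be chosen anew for each horizon $n$. Since the lower bound decreases with $n$, it also holds for the best of $x_1,\dots,x_n$.

## 4. Extending the Lower Bound to Other Classes of Problems

### 4.1. Problems with an Error Bound

We say that an SFP has *condition number at most $\chi$* if
$$\|A\|\,d(x,\Gamma)\le\chi\,d(Ax,Q)\qquad\text{for all }x\in C.$$
By (3), the inertial method then halves the distance to $\Gamma$ within $4\chi$ steps. With restarts, it reduces that distance by a factor $\rho\in(0,\frac12)$ in $O(\chi\log(1/\rho))$ steps. The next theorem shows that, for small $\rho$, the iteration (1) can need the order $\chi^{1+\varepsilon}\log(1/\rho)$.

**Theorem 4.1.** *There are absolute constants $b_1,b_2,\chi_0>0$ with the following property. For every $\chi\ge\chi_0$ there is an SFP in a separable Hilbert space, with condition number at most $\chi$, $\Gamma=\{0\}$ and a unit vector $x_0\in C$, such that*
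$$\|x_n\|\ge b_1\exp\big(-b_2\,n/\chi^{1+\varepsilon}\big)$$
*for all $n$ and all nonnegative stepsizes in (1).*

*Proof.* Put $\chi_0=2L/\sigma$ and $k=(\sigma\chi/L)^2$. Then $k\ge4$, so $k^a\ge2$. Take $\mathcal P(\mu_k)$. By (12), $d(Ax,Q)\ge\sigma k^{-1/2}\|x\|$ on $C$, so the condition number is at most $\chi$. Proposition 3.4 gives
$$\|x_n\|^2=\int\Phi_n\,d\mu_k\ge\exp\big(-K_2(1+nk^{-a})\big).$$
It remains to note that $k^a=(\sigma\chi/L)^{1+2\tau}\ge(\sigma\chi/L)^{1+\varepsilon}$. $\square$

### 4.2. Finite Systems of Linear Inequalities

For a prescribed number of steps, infinite dimension is not needed.

**Theorem 4.2.** *There is an absolute constant $b_3>0$ with the following property. For every $n\ge1$ there are polyhedral cones $C,Q$ in a Euclidean space, whose dimension depends on $n$, a matrix $A$ with $\|A\|=1$ and $\Gamma=\{0\}$, and a unit vector $x_0\in C$, such that*
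$$\min_{0\le i\le n}d(Ax_i,Q)\ge b_3\,n^{-1+\varepsilon}$$
*for all $\gamma_1,\dots,\gamma_n\ge0$.*

*Proof.* Zero stepsizes are allowed, so it suffices to treat $i=n$.

In Lemma 3.1, keep only the indices $0,\dots,n$ and the leading submatrices of $U,V,M$. The cones become polyhedral cones in $\mathbb R^{n+1}$. Since $U$ and $V$ are triangular, the same proof gives (i), and gives (ii) for $j<n$. The first $n$ steps, and hence $\Phi_n$, are unchanged. Only $\omega_0,\dots,\omega_{n+1}$ matter, so there are finitely many patterns. In particular, $\Phi_n(s)$ is continuous in $(s,\gamma_1,\dots,\gamma_n)$.

Let $k^a=2n$. Let $\nu_N$ be the uniform measure on the points $s_1,\dots,s_N$ defined by $\mu_k([1,s_j])=j/N$. Choose $\rho\in(0,\frac12)$ so small that, for every $\gamma\ge0$, the interval $\{s:|1-\gamma/s|<\rho\}$ has $\mu_k$-measure at most $1/(4n)$. If $N\ge4n$, its $\nu_N$-measure is at most $1/(2n)$.

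Suppose that $\max_i\gamma_i>k$. For $s\in[1,k]$ outside the $n$ intervals belonging to $\gamma_1,\dots,\gamma_n$, Lemma 3.2 gives
$$\Phi_n(s)\ge e^{-n-2}\rho^{2n}\big(\max_i\gamma_i/k-1\big)^2 .$$
Hence there is $\bar\gamma$, independent of $N\ge4n$, such that $\int\Phi_n\,d\nu_N\ge\frac12$ whenever $\max_i\gamma_i\ge\bar\gamma$.

On the compact cube $[0,\bar\gamma]^n$, the integrals $\int\Phi_n\,d\nu_N$ converge uniformly to $\int\Phi_n\,d\mu_k\ge e^{-2K_2}$ as $N\to\infty$. So for one large $N$ we have $\int\Phi_n\,d\nu_N\ge\frac12e^{-2K_2}$ for all nonnegative stepsizes.

The truncated problem $\mathcal P(\nu_N)$ is finite-dimensional and polyhedral. By (12),
$$d(Ax_n,Q)^2\ge\tfrac12\sigma^2e^{-2K_2}(2n)^{-1/a}.$$
Since $1/(2a)\le1-\varepsilon$, the result follows after normalizing $A$. $\square$

## 5. Applications

### 5.1. Self-Adaptive CQ Algorithms

By a *stepsize rule* we mean any procedure that supplies nonnegative numbers $\gamma_n$ to (1). It may use the past iterates, random numbers, any number of trial points, and complete knowledge of $A$, $C$ and $Q$. Examples are rule (2) with arbitrary $\lambda_n\ge0$, Armijo-type searches, and exact minimization of the final residual over all $n$ stepsizes, whenever a minimizer exists.

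**Corollary 5.1.** *On the problem of Theorem 3.5, every run of (1) from $x_0$, under every stepsize rule, needs at least $(b/\rho)^{1/(1-\varepsilon)}$ steps to reach a residual of at most $\rho$, where $0<\rho<b$. The inertial method needs at most $2/\rho$ steps.*

*Proof.* Each run produces a sequence of nonnegative stepsizes, to which Theorem 3.5 applies. Taking $\gamma_1=0$ in that theorem shows that the initial residual is at least $b$. The second assertion is (3). $\square$

### 5.2. Constrained Convex Minimization

**Corollary 5.2.** *There are a convex function $\varphi$ with $1$-Lipschitz gradient on a separable Hilbert space, a closed convex cone $C$ on which $\varphi$ has a unique minimizer $x^*$, and $x_0\in C$ with $\|x_0-x^*\|=1$, such that the iterates*
$$x_n=P_C\big(x_{n-1}-\gamma_n\nabla\varphi(x_{n-1})\big)$$
*satisfy*
$$\varphi(x_n)-\varphi(x^*)\ge\tfrac12b^2\,n^{-2+2\varepsilon}$$
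*for all $n\ge1$ and all nonnegative stepsizes.*

*Proof.* With the data of Theorem 3.5, let $\varphi(x)=\frac12d(Ax,Q)^2$. This function is convex, and $\nabla\varphi=A^*(I-P_Q)A$ is $1$-Lipschitz. Its only minimizer on $C$ is $0$, and the iteration is (1). $\square$

Thus adaptively chosen nonnegative stepsizes cannot give the projected gradient method Nesterov's rate $O(n^{-2})$. This settles the constrained counterpart of the question on adaptive stepsizes raised in [11].

## 6. Two Examples

The first example is classical [15]. It shows that Theorem 3.5 could not be proved with affine sets.

**Example 6.1.** Let $\|A\|=1$, $C=x^*+C'$ and $Q=Ax^*+Q'$, where $C',Q'$ are closed subspaces. With $F=(I-P_{Q'})AP_{C'}$, the iteration (1) gives
$$x_n-x^*=\prod_{i=1}^n(I-\gamma_iF^*F)(x_0-x^*),\qquad d(Ax_n,Q)=\|F(x_n-x^*)\|.$$
For $\gamma_i=\sin^{-2}\frac{i\pi}{2n+1}$ we have
$$\prod_{i=1}^n(1-\gamma_i\sin^2\phi)=\frac{\sin((2n+1)\phi)}{(2n+1)\sin\phi}.$$
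The spectral theorem gives $d(Ax_n,Q)\le\|x_0-x^*\|/(2n+1)$.

These stepsizes succeed because each of them annihilates one spectral component and nearly annihilates its neighbours. This compensates for the growth caused by the longer steps. The second example shows how a stiff ray prevents the annihilation.

**Example 6.2.** In Lemma 3.1, take $\Lambda_1=4$, start from $r_0$, and apply the steps $u=2,2,1$. The exact iterates are as follows.

| Pattern | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
| no stiff index | $c\,r_1$ | $c^2r_2$ | $0$ |
| $\omega_2=4$, all other entries $1$ | $\frac1{\sqrt2}r_1$ | $\frac1{2\sqrt2}r_2$ | $\frac{3c}{4\sqrt2}r_3$ |

If the second pattern has probability $q$, a squared error of order $q$ survives the third step. Case 2 of Lemma 3.3 exploits this effect. Case 1 handles the sequences in which long steps follow one another with almost no damping in between.

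## 7. Concluding Remarks

The stepsizes used in [9, 10] remove the operator norm from the algorithm, and other choices provably improve the rate of the constant stepsize. Theorem 3.5 shows that no choice of nonnegative stepsizes in (1) attains the optimal order on all convex problems. To reach that order, the form of the iteration must change, for example by adding inertia.

Our results relate to the closest earlier work as follows.

- The lower bounds in [11, 14] concern predetermined stepsizes, and those in [8] concern the Polyak rule. Ours holds on one problem for all nonnegative stepsizes at once. It does not contain those results, because they hold without a constraint, whereas we use $P_C$ to pass from one ray to the next.
- By [4] and Theorem 3.5, the best residual exponent that stepsizes can guarantee for (1) at a prescribed horizon lies between $\frac12\log_2(1+\sqrt2)\approx0.636$ and $1-\varepsilon$. Our $\varepsilon$ is computable but extremely small, and we do not determine the exact exponent.
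- We do not treat negative stepsizes, the unconstrained case $C=\mathcal H_1$, or the additional viscosity term of [9].

## References

[1] J. M. Altschuler, P. A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

[2] J. M. Altschuler, P. A. Parrilo, Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.

[3] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009) 183–202.

[4] J. Bok, J. M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, arXiv:2412.05497.

[5] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems* 18 (2002) 441–453.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms* 8 (1994) 221–239.

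[7] Y. Censor, A. Segal, The split common fixed point problem for directed operators, *J. Convex Anal.* 16 (2009) 587–600.

[8] C. He, W. Gao, B. Jiang, M. Udell, S. Zhang, New results on the Polyak stepsize: Tight convergence analysis and universal function classes, arXiv:2512.06231.

[9] P. Jailoka, S. Suantai, Viscosity approximation methods for split common fixed point problems without prior knowledge of the operator norm, *Filomat* 34 (2020).

[10] G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Problems* 28 (2012) 085004.

[11] J. Ma, Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418.

[12] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

[13] Yu. E. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* 27 (1983) 372–376.

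[14] C.-E. Tsai, I. Fatkhullin, L. Zhang, N. He, Lower bounds for anytime acceleration of gradient descent, arXiv:2607.02053.

[15] D. Young, On Richardson's method for solving linear systems with positive definite matrices, *J. Math. and Phys.* 32 (1953) 243–255.

[16] Adaptive gradient descent breaks the silver rate, arXiv:2612.38130.

[17] On randomization in smooth convex optimization and beating the silver exponent, arXiv:2612.42935.

[18] Stepsize-based acceleration of gradient descent with unknown smoothness constants, arXiv:2612.49304.
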